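\documentclass[aps,prx,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Classical Counterparts of Quantum Embeddings:\\
an Information Bottleneck Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum embedding $x\mapsto\rho(x)$ can be measured in a different way for each classification task, while a classical embedding must fix its features in advance. Does this make it a more efficient summary of the data? The information bottleneck measures efficiency by comparing the information $I(X{:}Q)$ stored about the input with the information $I(C{:}Q)$ kept about the class. We prove that every quantum embedding has a classical counterpart that stores no more information and keeps at least $1/18$ of $I(C{:}Q)$, for all balanced binary tasks at once. For $N_C$ equiprobable classes the loss is a factor $\mathcal O(\log N_C\log\log N_C)$. A fraction $1-\epsilon$ is kept if the stored information may grow by a factor polylogarithmic in $N_C/\epsilon$. These factors do not depend on the Hilbert space dimension, the number of inputs, the number of tasks or the strength of the signal. The main tool is a bound on the error of a maximum-entropy state estimator, summed over all signal-to-noise ratios, which survives an adaptive choice of observables. Finally, we show that no such statement holds for the R\'enyi information that bounds the generalization error, so the bottleneck can miss an exponential quantum advantage in that quantity.
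\end{abstract}

\maketitle

\section{Introduction}

Many quantum learning models start by writing classical data into quantum states. Banchi, Pereira and Pirandola \cite{bpp} showed that the accuracy and the generalization of such a model are bounded by mutual informations between the quantum system, the input and the class. This led them to design embeddings with a quantum version of the information bottleneck (IB) principle \cite{tishby,grimsmo,salek,datta}. Their proposal raises a basic question: \textit{how much can a quantum embedding gain over the best classical one, at equal stored information?}

The available evidence points in both directions. It was argued in \cite{grimsmo} that nothing is gained for classical data, but Hayashi and Yang \cite{hayashi} found an advantage over classical memories of the same dimension. The Holevo information, as a function of the prior, cannot always be reproduced by a classical channel \cite{beigi,three}. Against classical memories of bounded length the advantage can be exponential \cite{bjk,gavinsky,chaturvedi}, and the same is true against protocols that measure before the task is known \cite{gyurik}.

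General limits on the advantage are weaker. The pretty good measurement serves all tasks at once, but it can square the bias of the classifier \cite{koenig,boddu}, which is an unbounded relative loss for weak signals. Entropy contraction with quantum side information has been studied in \cite{gao,wang,hirche}. The comparisons with the classical problem that we know of either need special structure or have constants that grow with the size of the system.

Here we give a comparison with neither restriction. In Sec.~\ref{s:background} we define the problem. In Sec.~\ref{s:main} we state our main results, which replace any quantum embedding by one classical embedding for all tasks. In Sec.~\ref{s:ib} we draw consequences for the IB principle and for strong data processing. In Sec.~\ref{s:appl} we study amplitude encoding, where the IB objective and the generalization bound of \cite{bpp} behave very differently. Sec.~\ref{s:conc} lists what remains open. The proofs of the main results are in the appendices.

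\section{Quantum vs Classical Embeddings}\label{s:background}

Inputs are drawn from a distribution $P(x)>0$ on a finite set. A quantum embedding assigns to each input a state $\rho(x)$ of a finite-dimensional system $Q$. For a distribution $q$ we write $\rho_q=\sum_xq(x)\rho(x)$. We set $\bar\rho=\rho_P$ and restrict $Q$ so that $\bar\rho>0$. The stored information, in nats, is
\begin{equation}
\chi:=I(X{:}Q)=\sum_xP(x)D(\rho(x)\|\bar\rho),
\end{equation}
where $D$ is the relative entropy.

A \emph{task} is any conditional distribution $P(c|x)$ of a class $C$, and the relevant information is
\begin{equation}
I(C{:}Q)=\sum_cP(c)\,D(\rho_{q_c}\|\bar\rho),\quad q_c(x)=P(x|c).
\label{e:rel}
\end{equation}
Note that $q_c\le P/P(c)$, so $q_c\le N_CP$ for $N_C$ equiprobable classes. All tasks share the input distribution $P$.

A classical embedding is a channel $W(z|x)$ with an arbitrary output alphabet. We write $W_q$ for the law of its output $Z$ when the input has law $q$. Then $I(X{:}Z)$ and $I(C{:}Z)$ are given by the same formulas, with $W$ in place of $\rho$.

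One way to obtain $Z$ is to measure $Q$. However, a measurement need not attain the Holevo information \eqref{e:rel}, and different tasks call for incompatible measurements. We therefore let $Z$ be computed from $x$ directly.

To cover regression as well, we use the Bogoliubov--Kubo--Mori norm. For $\sigma>0$ and Hermitian $\delta$ it is
\begin{equation}
\|\delta\|_\sigma^2=\int_0^\infty\Tr\left[\delta(\sigma+r)^{-1}\delta(\sigma+r)^{-1}\right]dr,
\label{e:bkm}
\end{equation}
which is the Hessian of $\Tr[\sigma\ln\sigma]$. For a real function $\phi(x)$ we put $\Cov(\phi,\rho)=\E[\phi(X)\rho(X)]-\E[\phi(X)]\bar\rho$.

\section{Dimension-free bounds on the quantum advantage}\label{s:main}

\subsection{Binary classification}

Our first result is proved in Appendix~\ref{a:binary}.

\begin{thm}\label{t:binary}
For every $P$ and every quantum embedding there is a classical embedding with $I(X{:}Z)\le I(X{:}Q)$ such that, for all real functions $\phi$,
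\begin{equation}
\Var\E[\phi(X)|Z]\ge\tfrac19\,\|\Cov(\phi,\rho)\|_{\bar\rho}^2 .
\label{e:var}
\end{equation}
For every task with two equiprobable classes, this embedding satisfies
\begin{equation}
I(C{:}Z)\ge\tfrac1{18}\,I(C{:}Q).
\label{e:18}
\end{equation}
\end{thm}

The classical embedding is chosen before the task, and the error is multiplicative. This matters when a representation is shared by very many tasks, each of which receives little information.

For a finite list of tasks the construction is explicit. We take one observable per task and release their expectation values in $\rho(x)$ through a Gaussian channel. The signal amplitude is random and heavy tailed, so $Z$ is usually a rough description of $x$ and occasionally a very precise one. Both the cost and the accuracy are controlled by the area under an estimation error curve.

The area method comes from Zadik's Bayesian proof of the majorizing measure theorem \cite{zadik}, and from related work on subgaussian comparison \cite{vh,area}. Our area bound (Lemma~\ref{l:area}) uses an estimator penalized by the quantum relative entropy. The penalty is in the spirit of \cite{vh2}, and we compensate the noise as in matrix martingale inequalities \cite{tropp}. The resulting bound depends on the embedding only through $\chi$ and the variances of the observables. It also allows observables to be added adaptively.

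\subsection{Multi-ary classification}

For $N_C$ equiprobable classes, Eq.~\eqref{e:var} loses a factor $9N_C$. In Appendix~\ref{a:multi} we use adaptivity to reduce this loss exponentially. For $L\ge4$ let
\begin{equation}
\Lambda(L)=\log_2L\cdot\log_2\log_2L .
\end{equation}
Throughout, $K,K_1,K_2,\dots$ denote universal constants.

\begin{thm}\label{t:multi}
For every $P$ and every quantum embedding there is a classical embedding with $I(X{:}Z)\le I(X{:}Q)$ such that, for all $L\ge4$ and all distributions $q\le LP$,
\begin{equation}
D(W_q\|W_P)\ge\frac{D(\rho_q\|\bar\rho)}{K\Lambda(L)} .
\label{e:multi}
\end{equation}
In particular, $I(C{:}Z)\ge I(C{:}Q)/[K\Lambda(L)]$ for every task whose classes all have probability at least $1/L$.
\end{thm}

Here $Z$ is a sequence of refinements of $x$, stopped at a random time, much as in chained mutual information bounds \cite{asadi}. Whenever the posterior probability of a class doubles, a new observable for that class enters the Gaussian channel. Repeating the construction recovers almost all the relevant information.

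\begin{thm}\label{t:eps}
For every $P$, every quantum embedding, every $L\ge4$ and every $0<\epsilon<1$, there is a classical embedding with
\begin{align}
I(X{:}Z)&\le K\Lambda(L/\epsilon)\ln(2/\epsilon)\;I(X{:}Q),\\
I(C{:}Z)&\ge(1-\epsilon)\,I(C{:}Q),
\end{align}
for all tasks whose classes have probability at least $1/L$.
\end{thm}

\section{Consequences for the information bottleneck}\label{s:ib}

\emph{The quantum bottleneck lies between two classical ones}: take any finite set of balanced binary tasks $C_k$ with weights $\omega_k\ge0$, and define
\begin{equation}
\mathcal L_{\rm q}(\beta)=\inf_{\rho}\Big[I(X{:}Q)-\beta\sum_k\omega_kI(C_k{:}Q)\Big],
\end{equation}
where the dimension of $Q$ is free. Let $\mathcal L_{\rm cl}$ be the same infimum over classical embeddings. Theorem~\ref{t:binary} gives
\begin{equation}
\mathcal L_{\rm cl}(18\beta)\le\mathcal L_{\rm q}(\beta)\le\mathcal L_{\rm cl}(\beta).
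\end{equation}
Dimension bounds for quantum bottlenecks are a known difficulty \cite{beigi,wolff}. Here both outer terms are finite-dimensional problems, by Carath\'eodory's theorem.

\emph{Strong data processing survives quantum side information}: for a fixed $P(c,x)$, let $\eta_{\rm q}$ be the supremum of $I(C{:}Q)/I(X{:}Q)$ over all embeddings, and let $\eta_{\rm cl}$ be its classical version. If $P(c,x)\le L\,P(c)P(x)$ with $L\ge4$, then \eqref{e:multi} gives
\begin{equation}
\eta_{\rm cl}\le\eta_{\rm q}\le K\Lambda(L)\,\eta_{\rm cl}.
\end{equation}
Neither alphabet size appears. For example, if $C$ consists of a random question and its balanced yes-or-no answer, the two coefficients agree up to a universal constant, however many questions there are.

\emph{Choosing the measurement after the task gains at most a constant}: let $M$ be the outcome of any measurement on $Q$, possibly tailored to $\phi$. Expanding the data processing inequality to second order gives $\Var\E[\phi|M]\le\|\Cov(\phi,\rho)\|^2_{\bar\rho}$. By \eqref{e:var}, one fixed classical embedding explains at least a ninth of the variance that the best measurement explains, in every regression problem.

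\section{Application to amplitude encoding}\label{s:appl}

The generalization bound of \cite{bpp} scales as $\sqrt{\mathcal B/T}$ for $T$ training pairs, where
\begin{equation}
\mathcal B=\Big(\Tr\sqrt{\textstyle\sum_xP(x)\rho(x)^2}\Big)^2
\end{equation}
and $\ln\mathcal B$ is a R\'enyi mutual information of order two. The IB objective replaces $\ln\mathcal B$ by $I(X{:}Q)$. We now show that our theorems fail for $\ln\mathcal B$, using the Fourier method of \cite{gavinsky,brw}.

Let $x$ be uniform in $\{\pm1\}^n$, with $n\ge4$, and embed it as $n^{-1/2}\sum_ix_i\ket i$. Then $\mathcal B=n$ and $I(X{:}Q)=\ln n$. For the parity task $C_{ij}=x_ix_j$ the class states are $[\openone\pm(\ket i\!\bra j+\ket j\!\bra i)]/n$, so
\begin{equation}
I(C_{ij}{:}Q)=(2\ln2)/n .
\label{e:par}
\end{equation}
In the IB plane this is easy to match. Revealing all of $x$ with probability $(\log_2n)/n$ stores $\ln n$ nats and keeps $(\ln n)/n$ nats about each parity.

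Now take any classical embedding and let $f_z(x)=P(x|z)/P(x)$. Its generalization bound is $\mathcal B_{\rm cl}=(\E\|f_Z\|_2)^2$, with norms taken under $P$. Also $I(C_{ij}{:}Z)\le\E\hat f_Z(ij)^2$, where $\hat f_z(ij)=\E[x_ix_j|z]$. For $0<a\le1$, hypercontractivity \cite{odonnell} and H\"older's inequality give
\begin{equation}
a^2\sum_{i<j}\hat f_z(ij)^2\le\|f_z\|_{1+a}^2\le\|f_z\|_2^{4a}.
\end{equation}
We choose $1/a=2\ln(e\|f_z\|_2)$ and use the concavity of $\ln^2(eu)$ for $u\ge1$. This yields
\begin{equation}
\sum_{i<j}I(C_{ij}{:}Z)\le e^2(2+\ln\mathcal B_{\rm cl})^2 .
\end{equation}
Keeping a fraction $\theta$ of \eqref{e:par} therefore requires
\begin{equation}
\ln\mathcal B_{\rm cl}\ge e^{-1}\sqrt{\theta(n-1)\ln2}-2,
\label{e:exp}
\end{equation}
which is exponentially larger than $\ln\mathcal B=\ln n$. The rare, precise outputs in our construction thus cannot be avoided.

The example also shows that the classical counterpart cannot come from measuring a few copies. After a measurement on $N$ copies, $f_z$ is a sum of squares of real polynomials of degree at most $N$. Hypercontractivity then gives $\|f_z\|_2\le3^N$, and \eqref{e:exp} forces $N=\Omega(\sqrt{n})$ for fixed $\theta$.

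\section{Conclusions}\label{s:conc}

We have shown that, in the information bottleneck for classical data, quantum embeddings gain at most a constant factor on balanced binary tasks. For equiprobable classes they gain at most a factor nearly linear in the number of bits of the label. This holds for any number of qubits and for all tasks together. The R\'enyi information that bounds generalization does admit an exponential advantage, which the IB objective does not register.

Our results concern information only. The classical embedding depends on $P$ and on a description of $\rho(x)$, and we make no claim that it can be computed efficiently. We also do not know whether our loss factors are necessary. In particular, we have not decided whether the quantum and classical IB curves coincide exactly.

\appendix

\section{Derivation for binary tasks}\label{a:binary}

\subsection{Basic inequalities}

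For $\sigma\ge0$ and Hermitian $H$, define
\begin{align}
\Gamma_\sigma(H)&=\int_0^1\Tr[\sigma^rH\sigma^{1-r}H]\,dr,\\
\|\delta\|_\sigma^2&=\sup_H\{2\Tr[\delta H]-\Gamma_\sigma(H)\}.
\label{e:dual}
\end{align}
This agrees with \eqref{e:bkm} on the support of $\sigma$. The map $\sigma\mapsto\Gamma_\sigma(H)$ is nonnegative, homogeneous of degree one and concave \cite{lieb}. Hence $\|\delta\|_\sigma^2$ is nonincreasing in $\sigma$, it satisfies $\|\delta\|^2_{c\sigma}=\|\delta\|^2_\sigma/c$, and
\begin{equation}
\Big\|\sum_i\delta_i\Big\|^2_{\sum_i\sigma_i}\le\sum_i\|\delta_i\|^2_{\sigma_i}.
\label{e:sub}
\end{equation}
The same holds with expectations in place of sums.

A \emph{test} is a Hermitian pair $(H,V)$ with $\Gamma_\sigma(H)\le\Tr[\sigma V]$ for all $\sigma\ge0$. In particular $V\ge0$. For a test we write
\begin{equation}
t(x)=\Tr[\rho(x)H],\qquad v(x)=\Tr[\rho(x)V].
\end{equation}
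By concavity and homogeneity, any $H$ forms a test with $V=\nabla_\sigma\Gamma_\sigma(H)$, evaluated at any $\sigma>0$. If $H$ is also the maximizer in \eqref{e:dual}, we call this the \emph{optimal test} for $(\delta,\sigma)$. It satisfies $\Tr[\delta H]=\Tr[\sigma V]=\|\delta\|_\sigma^2$, and $(2H,-V)$ is the gradient of $\|\delta\|_\sigma^2$ in $(\delta,\sigma)$.

We call a distribution $p$ \emph{$\lambda$-contractive} if
\begin{equation}
D(\rho_q\|\rho_p)\le\lambda D(q\|p)\quad\text{for all }q .
\end{equation}
Every $p$ is $1$-contractive, by data processing.

\begin{lemma}\label{l:tools}
Let $\rho,\sigma$ be states with $D=D(\rho\|\sigma)<\infty$, and put $\delta=\rho-\sigma$.
\begin{itemize}
\item[(i)] $D\le\|\delta\|_\sigma^2$.
\item[(ii)] If $\rho\le L\sigma$ and $L\ge2$, then $D\le3(1+\ln L)\|\delta\|^2_{3\sigma+\rho}$.
\item[(iii)] If $0<b\le u$, then $\|b\delta\|^2_{b\rho+u\sigma}\le4bD/\ln(1+u/b)$.
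\item[(iv)] For positive definite matrices, $\Delta(A,B)=\|A-B\|_{A+B}$ obeys $\Delta(A_0,A_n)\le2\sum_{i<n}\Delta(A_i,A_{i+1})$.
\item[(v)] If $p$ is $\lambda$-contractive, every test has $\Var_pt\le\lambda\,\E_pv$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:} With $\sigma_r=r\rho+(1-r)\sigma$, Taylor's formula reads
\begin{equation}
D=\int_0^1(1-r)\|\delta\|^2_{\sigma_r}\,dr .
\end{equation}
Part (i) follows from $\sigma_r\ge(1-r)\sigma$. Part (ii) follows from $\sigma_r\ge\frac13(1-r)\max\{r,1/L\}(3\sigma+\rho)$.

For (iii), the function $F(r)=r\|\delta\|^2_{\sigma_r}=\|\delta\|^2_{\rho+(1/r-1)\sigma}$ is nondecreasing. With $r_0=b/(b+u)\le1/2$,
\begin{equation*}
D\ge F(r_0)\int_{r_0}^1\frac{1-r}r\,dr\ge\tfrac14F(r_0)\ln\frac1{r_0}.
\end{equation*}
The left side of (iii) equals $bF(r_0)$.

For (iv), let $m=(A+B)/2$, $\varepsilon=(A-B)/2$ and
\begin{align*}
J(A,B)&=\tfrac12\Tr[A\ln A+B\ln B]-\Tr[m\ln m]\\
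&=\tfrac12\int_{-1}^1(1-|r|)\|\varepsilon\|^2_{m+r\varepsilon}\,dr .
\end{align*}
Since $(1-|r|)m\le m+r\varepsilon\le2m$, we have $\Delta^2/8\le J\le\Delta^2/2$. The claim follows from Virosztek's theorem that $\sqrt J$ is a metric on the cone of positive definite matrices \cite{virosztek}.

For (v), take $q=p\,[1+r(t-\E_pt)]$ and let $r\to0$. Contractivity gives $\|\Cov_p(t,\rho)\|^2_{\rho_p}\le\lambda\Var_pt$. Now $\Var_pt=\Tr[H\Cov_p(t,\rho)]$, so \eqref{e:dual} gives $(\Var_pt)^2\le\Gamma_{\rho_p}(H)\,\lambda\Var_pt$. $\hfill\square$

\subsection{Reduction to finitely many tasks}

A classical embedding is described by the law $\mu$ of its posterior. This can be any probability measure on the simplex with mean $P$. The quantities $I(X{:}Z)$, $\Var\E[\phi|Z]$ and $D(W_q\|W_P)$ are continuous affine functions of $\mu$.

\begin{lemma}\label{l:minimax}
Fix an upper bound on $I(X{:}Z)$ and a family of lower bounds on quantities of the last two kinds. Suppose that every finite nonnegative combination of the lower bounds is met by some embedding within the upper bound. Then one such embedding meets all of them. If the family is finite, its alphabet can be taken finite.
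\end{lemma}

\noindent{\it Proof:} The measures obeying the upper bound form a convex and weakly compact set. The minimax theorem gives a measure that meets any finite subfamily, and compactness extends this to the whole family. The last claim is Carath\'eodory's theorem. $\hfill\square$

\subsection{Area bound}

Fix finitely many tests $(H_a,V_a)$. Given an amplitude $s\ge0$ and weights $w_a\ge0$, we observe
\begin{equation}
Y_a=s\,w_at_a(x)+\sqrt{w_a}\,G_a,
\label{e:obs}
\end{equation}
where the $G_a$ are independent standard Gaussians. Write $t_a(\sigma)=\Tr[\sigma H_a]$ and $v_a(\sigma)=\Tr[\sigma V_a]$. Let $\hat\sigma$ be the state that maximizes
\begin{equation}
\sum_a\Big[Y_at_a(\sigma)-\frac{w_a}2\big(s\,t_a(\sigma)^2+v_a(\sigma)\big)\Big]-D(\sigma\|\bar\rho).
\end{equation}
It depends only on $(Y,s,w)$. Its error on input $x$ is
\begin{equation}
E_x(s,w)=\E_G\sum_aw_a\big(t_a(\hat\sigma)-t_a(x)\big)^2 .
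\end{equation}

\begin{lemma}\label{l:area}
Let $0=s_{-1}\le s_0\le s_1\le\cdots$, and let $0\le w^0\le w^1\le\dots\le w$ componentwise. For every $x$,
\begin{multline}
\sum_{j\ge0}(s_j-s_{j-1})E_x(s_j,w^j)\\
\le2D(\rho(x)\|\bar\rho)+\sum_aw_av_a(x).
\end{multline}
\end{lemma}

\noindent{\it Proof:} Fix $x$ and define
\begin{multline*}
\psi(y,s,w)=\max_\sigma\Big\{\sum_ay_at_a(\sigma)-D(\sigma\|\bar\rho)\\
-\sum_a\frac{w_a}2\big[s(t_a(\sigma)-t_a(x))^2+v_a(\sigma)\big]\Big\}.
\end{multline*}
At $y_a=\sqrt{w_a}G_a$ the maximizer is $\hat\sigma$. Let $\Phi(s,w)$ be the expectation of $\psi$ at this random $y$. Then $\Phi(s,0)=0$, and the choice $\sigma=\rho(x)$ gives
\begin{equation}
\Phi(s,w)\ge-D(\rho(x)\|\bar\rho)-\tfrac12\sum_aw_av_a(x).
\label{e:low}
\end{equation}
For $s'\le s$, using the maximizer at $s$ as a trial state at $s'$ gives
\begin{equation}
\Phi(s',w)-\Phi(s,w)\ge\tfrac12(s-s')E_x(s,w).
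\label{e:drop}
\end{equation}

We now show that $\Phi$ is nonincreasing in each $w_a$. The entropy has infinite slope at the boundary, so $\hat\sigma>0$. Minus the Hessian of the objective, in a traceless direction $\varepsilon$, is at least $\|\varepsilon\|^2_{\hat\sigma}$. Hence $\psi$ is smooth, and
\begin{align*}
\partial_{y_a}^2\psi&\le\max_\varepsilon\{2\Tr[\varepsilon H_a]-\|\varepsilon\|^2_{\hat\sigma}\}=\Gamma_{\hat\sigma}(H_a)\le v_a(\hat\sigma),\\
\partial_{w_a}\psi&\le-\tfrac12v_a(\hat\sigma).
\end{align*}
These derivatives are bounded, so the heat equation gives $\partial_{w_a}\Phi=\E[\frac12\partial_{y_a}^2\psi+\partial_{w_a}\psi]\le0$.

With $w^{-1}=0$, it follows from \eqref{e:drop} that the $j$th term of the sum is at most $2[\Phi(s_{j-1},w^{j-1})-\Phi(s_j,w^j)]$. The sum telescopes, and \eqref{e:low} completes the proof. $\hfill\square$

\medskip
The lemma holds for each input and each sequence of weights. It can therefore be averaged over random weights that are correlated with $X$.

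\subsection{Proof of Theorem~\ref{t:binary}}

By Lemma~\ref{l:minimax} it is enough to prove the sum of \eqref{e:var} over finitely many functions $\phi_a$, with the weights absorbed in $\phi_a$. Let $\delta_a=\Cov(\phi_a,\rho)$ and $g=\sum_a\|\delta_a\|^2_{\bar\rho}$. We may assume $g>0$, so $\chi>0$, and rescale so that $g=2\chi$. The optimal tests for $(\delta_a,\bar\rho)$ satisfy
\begin{equation}
\sum_a\Cov(\phi_a,t_a)=\sum_a\E v_a=g .
\end{equation}

Let $U_s$ be the path $\{r\,t(X)+B(r):r\le s^2\}$, where $t=(t_a)$ and $B$ is a standard Brownian motion. Its endpoint is a sufficient statistic, equivalent to \eqref{e:obs} with $w_a=1$. Put
\begin{equation*}
M(s)=\sum_a\E\Var(t_a|U_s),\quad F(s)=\sum_a\Var\E[\phi_a|U_s].
\end{equation*}
The function $M$ is nonincreasing, and $M(0)\le g$ by Lemma~\ref{l:tools}(v). The conditional mean is at least as accurate as $\hat\sigma$. Lemma~\ref{l:area} on finer and finer grids therefore gives
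\begin{equation}
\int_0^\infty M(s)\,ds\le2\chi+g=4\chi .
\end{equation}

Draw an independent amplitude $A$ with $\Pr(A>s)=\kappa(s)=\min\{1,1/(4s)\}$, and set $Z=(A,U_A)$. The I-MMSE identity \cite{guo} states that $\frac d{ds}I(X{:}U_s)=sM(s)$. Thus
\begin{equation}
I(X{:}Z)=\int_0^\infty\kappa(s)\,sM(s)\,ds\le\chi .
\end{equation}

Since $M(s)\to0$ and martingale increments are orthogonal, on any grid $0=s_0<s_1<\cdots$ tending to infinity we have
\begin{equation*}
g\le\sum_i\sqrt{[F(s_{i+1})-F(s_i)]\,[M(s_i)-M(s_{i+1})]}.
\end{equation*}
Applying Cauchy--Schwarz and refining the grid,
\begin{equation}
g^2\le\int\kappa\,dF\int\kappa^{-1}(-dM).
\end{equation}
The first integral is $\sum_a\Var\E[\phi_a|Z]$. The second is at most $M(0)+4\int M\,ds\le g+16\chi=9g$. This proves \eqref{e:var}.

For a task, take $\phi_c=q_c/P$, so that $\Cov(\phi_c,\rho)=\rho_{q_c}-\bar\rho$. By Lemma~\ref{l:tools}(i) and \eqref{e:var},
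\begin{equation*}
I(C{:}Q)\le9\,\E\sum_c\frac{[P(c|Z)-P(c)]^2}{P(c)}\le\frac{9\,I(C{:}Z)}{\min_cP(c)} .
\end{equation*}
The last step is Pinsker's inequality, together with $\|u\|_2^2\le\frac12\|u\|_1^2$ for vectors with zero sum. This gives \eqref{e:18}. $\hfill\square$

\section{Derivation for many classes}\label{a:multi}

We assume $\chi>0$, since otherwise there is nothing to prove.

\subsection{Chains and epochs}

A \emph{chain} is a sequence $U_0,U_1,\dots$ of random variables generated from $X$ with three properties: $U_0$ is independent of $X$, each $U_j$ contains the previous ones, and the posterior of $X$ given $U_j$ is almost surely $2^{-j}$-contractive. A chain defines the embedding $Z=(J,U_J)$, where $J$ is independent and $\Pr(J=j)=2^{-j}$ for $j\ge1$. Its cost is
\begin{equation}
\mathcal I:=I(X{:}Z)=\sum_{j\ge0}2^{-j}I(X{:}U_{j+1}|U_j).
\end{equation}

Fix $q\le LP$ with $L\ge4$. Let $y=1+q(X)/P(X)$ and $y_j=\E[y|U_j]$, with limit $y_\infty$. Then $y_0=2$ and $1\le y_j\le1+L$. Put $\varphi(a,b)=a\ln(a/b)-a+b$ and $d_j=\E[\varphi(y_{j+1},y_j)|U_j]$. Since $\varphi(1+a,2)\le\varphi(a,1)$,
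\begin{equation}
S:=\sum_{j\ge0}2^{-j}\E d_j=\sum_{j\ge1}2^{-j}\E\varphi(y_j,2)\le D(W_q\|W_P).
\label{e:S}
\end{equation}

Let $\tau_0=0$, and let $\tau_{\ell+1}$ be the first $j>\tau_\ell$ with $y_j>2y_{\tau_\ell}$, or $\infty$ if there is none. Then $\tau_{n}=\infty$ for $n=\lceil\log_2L\rceil$. \emph{Epoch} $\ell$ consists of the indices $\tau_\ell\le j<\tau_{\ell+1}$, and $\sum_{j\in\ell}$ denotes the sum over them. Its height is $h=y_{\tau_\ell}$, so $y_j\le2h$ during the epoch. Define
\begin{equation}
\sigma_\ell=\E[y_{\tau_\ell}\rho(X)]\ge\bar\rho,\qquad S_\ell=\E\sum_{j\in\ell}2^{-j}d_j .
\end{equation}
By Lemma~\ref{l:tools}(v), the whole chain determines $\rho(X)$. Hence $\sigma_0=2\bar\rho$ and $\sigma_n=\bar\rho+\rho_q$.

We split each step into a small and a large part. Let $b_j=(y_{j+1}-4h)_+$ and $\bar b_j=\E[b_j|U_j]$. Then
\begin{equation}
\sigma_{\ell+1}-\sigma_\ell=\delta_\ell+B_\ell-\bar B_\ell,
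\label{e:split}
\end{equation}
where
\begin{gather*}
\delta_\ell=\E\sum_{j\in\ell}\Cov\big(\min\{y_{j+1},4h\},\rho(X)\,\big|\,U_j\big),\\
B_\ell=\E\sum_{j\in\ell}b_j\rho(X),\qquad\bar B_\ell=\E\sum_{j\in\ell}\bar b_j\rho(X).
\end{gather*}
A nonzero $b_j$ ends the epoch, so $B_\ell\le\sigma_{\ell+1}$. Also $\Tr\bar B_\ell=\Tr B_\ell$. Thus all these series converge, and their sums are bounded uniformly over chains.

\subsection{Large jumps}

Let $\ell_0=\lceil\log_2\log_2L\rceil$ and $\gamma_\ell=2^{(\ell-\ell_0)_+/2}$.

\begin{lemma}\label{l:large}
Every chain satisfies
\begin{gather}
D(\rho_q\|\bar\rho)\le K_1\Lambda(L)\sum_{\ell<n}\gamma_\ell\big(\|\delta_\ell\|^2_{\sigma_\ell}+S_\ell\big),
\label{e:L1}\\
\sum_{\ell<n}\gamma_\ell S_\ell\le K_2S .
\label{e:L2}
\end{gather}
\end{lemma}

\noindent{\it Proof:} We first show that
\begin{equation}
\|B_\ell-\bar B_\ell\|^2_{B_\ell+\bar B_\ell+14\sigma_\ell}\le64S_\ell .
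\label{e:big}
\end{equation}
Fix $j$ in the epoch and condition on $U_j$, with posterior $p$. If $b_j>0$, put $r=y_{j+1}/2h>2$. Then $b_j=2h(r-2)$ and $\varphi(y_{j+1},y_j)\ge2h\,\varphi(r,1)$. For $r>2$ we have $r-2\le\varphi(r,1)$, and so
\begin{equation*}
(r-2)\ln(r-2)\le r\ln r-1\le2\varphi(r,1).
\end{equation*}
Set $\pi_j=\bar b_j/2h\le1$ and $\kappa_j=d_j/2h$. The first inequality gives $\pi_j\le\kappa_j$. If $\bar b_j>0$, let $p'(x)=p(x)\E[b_j|x,U_j]/\bar b_j$. By Jensen's inequality,
\begin{equation}
\bar b_jD(p'\|p)\le\E\Big[b_j\ln\frac{b_j}{\bar b_j}\Big|U_j\Big]\le2h\Big(2\kappa_j+\pi_j\ln\frac1{\pi_j}\Big).
\label{e:ent}
\end{equation}

To absorb the last logarithm, define
\begin{equation*}
k_j=\sum_{\tau_\ell\le i\le j}2^{(j-i)/2}\kappa_i,\qquad u_j=\bar b_j+2h\sqrt{k_j}\,\mathbf 1_{k_j\le1}.
\end{equation*}
Since $k_{j+1}\ge\sqrt2\,k_j$, on every path
\begin{equation}
\sum_{j\in\ell}(u_j-\bar b_j)\le14h,\qquad\sum_{j\in\ell}2^{-j}k_j\le4\sum_{j\in\ell}2^{-j}\kappa_j .
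\label{e:path}
\end{equation}
We also have
\begin{equation}
2\kappa_j+\pi_j\ln(1/\pi_j)\le4k_j\ln(1+u_j/\bar b_j).
\label{e:cases}
\end{equation}
Indeed, if $k_j\le1$ then $u_j/\bar b_j\ge1+\pi_j^{-1/2}$, so the logarithm on the right is at least $\max\{1,\frac12\ln(1/\pi_j)\}$. If $k_j>1$, that logarithm is $\ln2$ and the left side is at most $(2+1/e)k_j$.

Lemma~\ref{l:tools}(iii), contractivity, \eqref{e:ent} and \eqref{e:cases} now give
\begin{equation*}
\|\bar b_j(\rho_{p'}-\rho_p)\|^2_{\bar b_j\rho_{p'}+u_j\rho_p}\le16\cdot2^{-j}\,2hk_j .
\end{equation*}
Steps with $\bar b_j=0$ contribute nothing. We sum over the epoch and average, using \eqref{e:sub} and \eqref{e:path}. This proves \eqref{e:big}.

Next let $\sigma'=\sigma_\ell+\delta_\ell$. By \eqref{e:split}, $\sigma'=\sigma_{\ell+1}-B_\ell+\bar B_\ell\ge\bar B_\ell$. Therefore
\begin{align*}
\Delta(2\sigma_\ell,\sigma_\ell+\sigma')^2&\le\|\delta_\ell\|^2_{\sigma_\ell},\\
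\Delta(\sigma_\ell+\sigma',\sigma_\ell+\sigma_{\ell+1})^2&\le7\cdot64\,S_\ell,\\
\Delta(\sigma_\ell,\sigma_{\ell+1})^2&\le3\Delta(2\sigma_\ell,\sigma_\ell+\sigma_{\ell+1})^2 .
\end{align*}
By Lemma~\ref{l:tools}(iv), $\Delta(\sigma_\ell,\sigma_{\ell+1})^2\le K_3(\|\delta_\ell\|^2_{\sigma_\ell}+S_\ell)$. A second use of that lemma, followed by Cauchy--Schwarz, gives
\begin{equation*}
\Delta(\sigma_0,\sigma_n)^2\le4K_3\sum_\ell\gamma_\ell^{-1}\sum_\ell\gamma_\ell\big(\|\delta_\ell\|^2_{\sigma_\ell}+S_\ell\big).
\end{equation*}
The left side equals $\|\rho_q-\bar\rho\|^2_{3\bar\rho+\rho_q}$, and $\sum_\ell\gamma_\ell^{-1}\le\ell_0+4$. Lemma~\ref{l:tools}(ii) yields \eqref{e:L1}.

Finally, let $\ell\ge1$. Every index in epoch $\ell$ is at least $\tau_1+\ell-1$. Given the chain up to $\tau_1$, the mean of $\sum_{j\ge\tau_1}d_j$ is the mean of $y_\infty\ln(y_\infty/y_{\tau_1})$, which is at most $y_{\tau_1}\ln L$. Since $\varphi(z,2)\ge z/6$ for $z\ge4$, Eq.~\eqref{e:S} gives $\E[2^{-\tau_1}y_{\tau_1}]\le6S$. Hence
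\begin{equation*}
S_\ell\le12\cdot2^{-\ell}S\ln L\le12\cdot2^{\ell_0-\ell}S .
\end{equation*}
Together with $\sum_\ell S_\ell=S$, this proves \eqref{e:L2}. $\hfill\square$

\subsection{Small jumps}

We now take finitely many distributions $q$, and let $a=(q,\ell)$ run over their epochs. We write $\tau_a,h_a,\sigma_a,\delta_a,S_a$ for the quantities defined above.

\begin{lemma}\label{l:small}
For all weights $\omega_a\ge0$ there is a chain with
\begin{equation}
\mathcal F:=\sum_a\omega_a\big(\|\delta_a\|^2_{\sigma_a}-80S_a\big)+\frac{\mathcal I}5\le3\chi .
\end{equation}
\end{lemma}

\noindent{\it Proof:} The tuples $((\delta_a,\sigma_a,S_a)_a,\mathcal I)$ produced by chains form a bounded set. It is convex, since a coin that selects one of two chains can be included in $U_0$. Let $\zeta$ minimize $\mathcal F$ on its closure, and let $(H_a,V_a)$ be the optimal tests for the pairs $(\delta_a,\sigma_a)$ in $\zeta$. The function $\mathcal F$ is homogeneous of degree one, and it is smooth because $\sigma_a\ge\bar\rho$. First-order optimality therefore shows that, for every chain,
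\begin{equation}
\mathcal F(\zeta)\le\sum_a\omega_a\big(2\Tr[\delta_aH_a]-\Tr[\sigma_aV_a]-80S_a\big)+\frac{\mathcal I}5 .
\label{e:lin}
\end{equation}
It is enough to build a chain for which the right side is at most $2\chi$. Any chain whose tuple is close to $\zeta$ then proves the lemma.

Let $U_0$ be constant. Given $U_j$, set
\begin{equation}
w_a^j=\omega_ah_a\mathbf 1_{\tau_a\le j}.
\end{equation}
These weights are determined by $U_j$ and are nondecreasing in $j$. Let $Y^j$ be the observation \eqref{e:obs} with $s=2^j$, weights $w^j$ and fresh noise. For the posterior given $(U_j,Y^j)$, choose a further classical variable $Z^j$ that maximizes
\begin{equation}
I(Z^j{:}Q)-2^{-j-1}I(Z^j{:}X).
\label{e:greedy}
\end{equation}
By compactness and Carath\'eodory's theorem a maximizer with finitely many values exists, and it can be chosen measurably in the posterior. Put $U_{j+1}=(U_j,Y^j,Z^j)$.

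Each resulting posterior $p$ is $2^{-j-1}$-contractive. Otherwise we could split off a violating $p'$ with a small conditional probability $r$. This would add at least $rD(\rho_{p'}\|\rho_p)$ to the information about $Q$, and $rD(p'\|p)+\mathcal O(r^2)$ to the information about $X$, so it would increase \eqref{e:greedy}. Thus we have built a chain.

Define
\begin{align*}
\mathcal M&=\sum_{j\ge0}2^j\,\E\sum_aw_a^j\Var(t_a|U_j),\\
\nu&=\E\sum_aw_a^\infty v_a(X)\le\sum_a\omega_a\Tr[\sigma_aV_a],
\end{align*}
where $w^\infty=\lim_jw^j$. In $\mathcal M$, write $w^j=w^{j-1}+(w^j-w^{j-1})$ with $w^{-1}=0$. By Lemma~\ref{l:tools}(v), the increments contribute at most $\nu$. For the remaining part, $U_j$ contains the estimator built from $Y^{j-1}$, whose noise is independent of $(X,w^{j-1})$. By Lemma~\ref{l:area}, this part is at most
\begin{equation*}
\sum_{j\ge1}2^j\,\E\,E_X(2^{j-1},w^{j-1})\le8\chi+4\nu .
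\end{equation*}
Hence
\begin{equation}
\mathcal M\le8\chi+5\nu .
\label{e:M}
\end{equation}

The Gaussian capacity bound gives
\begin{equation*}
I(X{:}Y^j|U_j)\le\tfrac124^j\,\E\sum_aw_a^j\Var(t_a|U_j).
\end{equation*}
The maximum of \eqref{e:greedy} is nonnegative, and the chain rule gives $\sum_jI(Z^j{:}Q|U_j,Y^j)\le\chi$. Therefore
\begin{equation}
\mathcal I\le\mathcal M/2+2\chi .
\label{e:I}
\end{equation}

During an epoch, the inequality $\varphi(z,z')\ge(z-z')^2/(2\max\{z,z'\})$ shows that the conditional variance of $\min\{y_{j+1},4h\}$ is at most $8hd_j$. Twice its conditional covariance with $t_a$ is thus at most
\begin{equation*}
80\cdot2^{-j}d_j+\tfrac1{10}2^jh\Var(t_a|U_j).
\end{equation*}
Summing gives $\sum_a\omega_a(2\Tr[\delta_aH_a]-80S_a)\le\mathcal M/10$. By \eqref{e:I} and \eqref{e:M}, the right side of \eqref{e:lin} is at most $\mathcal M/5-\nu+2\chi/5\le2\chi$. $\hfill\square$

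\subsection{Proof of Theorem~\ref{t:multi}}

For each $q$ let $L_q=\max\{4,\max_xq(x)/P(x)\}$. By Lemma~\ref{l:minimax} we may fix finitely many $q$ with weights $\omega_q$. Unless the following sum vanishes, in which case there is nothing to prove, we rescale the weights so that
\begin{equation}
\sum_q\omega_q\frac{D(\rho_q\|\bar\rho)}{\Lambda(L_q)}=6K_1\chi .
\label{e:norm}
\end{equation}
Take the chain of Lemma~\ref{l:small} with $\omega_a=\omega_q\gamma_\ell$. Put $F=\sum_a\omega_a\|\delta_a\|^2_{\sigma_a}$ and $S'=\sum_a\omega_aS_a$. Equation~\eqref{e:L1} gives $F+S'\ge6\chi$, and Lemma~\ref{l:small} gives $F+\mathcal I/5\le80S'+3\chi$. Hence
\begin{equation}
81S'\ge3\chi+\mathcal I/5\ge\max\{\chi,\mathcal I\}/5 .
\end{equation}
We release $Z$ with probability $\chi/\max\{\chi,\mathcal I\}$, and an erasure symbol otherwise. The stored information is then at most $\chi$. By \eqref{e:S} and \eqref{e:L2},
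\begin{equation*}
\sum_q\omega_qD(W_q\|W_P)\ge\frac{\chi}{405K_2}.
\end{equation*}
Comparing with \eqref{e:norm} proves \eqref{e:multi}. The statement about tasks follows from \eqref{e:rel}. $\hfill\square$

\subsection{Proof of Theorem~\ref{t:eps}}

We show that $D(W_q\|W_P)\ge(1-\epsilon)D(\rho_q\|\bar\rho)$ for all $q\le LP$. By Lemma~\ref{l:minimax} we may fix finitely many $q$ and use finite alphabets.

Let $Z_0$ be constant. To obtain $Z_{i+1}$, append to $Z_i=z$ the embedding of Theorem~\ref{t:multi} for the posterior $P_z$. Each round costs at most $I(X{:}Q|Z_i)\le\chi$.

Fix $q$ and let $D_*=D(\rho_q\|\bar\rho)$. Let $\xi=\E[q(X)/P(X)|Z_i]$, so that the classical divergence after $i$ rounds is $D_i=\E\varphi(\xi,1)$. Let $q_z$ be the posterior when the prior is $q$. Then $q_z\le(L/\xi)P_z$. Data processing and the chain rule give
\begin{equation}
D_*\le D_i+\E\big[\xi\,D(\rho_{q_z}\|\rho_{P_z})\big].
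\end{equation}

Set $\xi_0=\epsilon^2/(196L)$. By Theorem~\ref{t:multi} and the classical chain rule, the event $\xi\ge\xi_0$ contributes at most $m(D_{i+1}-D_i)$ to the expectation, where $m=K\Lambda(L/\xi_0)$. We may take $K\ge1$.

On the event $\xi<\xi_0$ the integrand is at most $\xi\ln(L/\xi)\le\sqrt{L\xi}\le\epsilon/14$. This event has probability at most $7D_i$, because $\varphi(\xi,1)\ge1/7$ for $\xi\le1/2$. As long as $D_i\le D_*$, we conclude that
\begin{equation}
(1-\epsilon/2)D_*-D_i\le m(D_{i+1}-D_i).
\end{equation}
The sequence $D_i$ is nondecreasing. While the left side is positive, it shrinks by a factor $1-1/m$ in each round. After $\lceil m\ln(2/\epsilon)\rceil$ rounds we have $D_i\ge(1-\epsilon)D_*$. Finally $L/\xi_0=(14L/\epsilon)^2$, so $m$ is at most a universal constant times $\Lambda(L/\epsilon)$. $\hfill\square$

\begin{thebibliography}{99}
\bibitem{bpp} L. Banchi, J. Pereira, and S. Pirandola, PRX Quantum \textbf{2}, 040321 (2021), arXiv:2102.08991.
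\bibitem{tishby} N. Tishby, F. C. Pereira, and W. Bialek, The information bottleneck method, arXiv:physics/0004057.
\bibitem{grimsmo} A. L. Grimsmo and S. Still, Quantum predictive filtering, Phys. Rev. A \textbf{94}, 012338 (2016).
\bibitem{salek} S. Salek, D. Cadamuro, P. Kammerlander, and K. Wiesner, Quantum rate-distortion coding of relevant information, IEEE Trans. Inf. Theory \textbf{65} (2019).
\bibitem{datta} N. Datta, C. Hirche, and A. Winter, Convexity and operational interpretation of the quantum information bottleneck function, Proc. IEEE ISIT (2019).
\bibitem{hayashi} M. Hayashi and Y. Yang, Efficient algorithms for quantum information bottleneck, arXiv:2208.10342.
\bibitem{beigi} S. Beigi and A. Gohari, On dimension bounds for auxiliary quantum systems, arXiv:1207.3911.
\bibitem{three} A strict dimension hierarchy for quantum information curves on three letters, arXiv:2612.44483.
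\bibitem{bjk} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, Proc. STOC (2004).
\bibitem{gavinsky} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, arXiv:quant-ph/0611209.
\bibitem{chaturvedi} A. Chaturvedi, Exponential predictive advantage of qubits over bits, arXiv:2612.47071.
\bibitem{gyurik} C. Gyurik, R. Molteni, and V. Dunjko, Limitations of measure-first protocols in quantum machine learning, arXiv:2311.12618.
\bibitem{koenig} R. K\"onig and B. M. Terhal, The bounded-storage model in the presence of a quantum adversary, IEEE Trans. Inf. Theory \textbf{54}, 749 (2008).
\bibitem{boddu} N. G. Boddu, R. Jain, and H.-H. Lin, On relating one-way classical and quantum communication complexities, arXiv:2107.11623.
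\bibitem{gao} L. Gao and C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, Arch. Ration. Mech. Anal. \textbf{245}, 183 (2022).
\bibitem{wang} C. Wang and A. Gohari, Matrix $\Phi$-entropic measures of dependence, arXiv:2610.29576.
\bibitem{hirche} C. Hirche, I. George, T. Nuradha, and M. M. Wilde, Conditional contraction coefficients and their applications to quantum networks, arXiv:2608.27171.
\bibitem{zadik} I. Zadik, A Bayesian proof and interpretation of Talagrand's majorizing measure theorem, preprint (2026).
\bibitem{vh} R. van Handel, On the subgaussian comparison theorem, preprint (2025).
\bibitem{area} Information, estimation and the sub-Gaussian comparison theorem, arXiv:2612.31552.
\bibitem{vh2} R. van Handel, Chaining, interpolation, and convexity, J. Eur. Math. Soc. \textbf{20}, 2413 (2018).
\bibitem{tropp} J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. \textbf{16}, 262 (2011).
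\bibitem{asadi} A. R. Asadi, E. Abbe, and S. Verd\'u, Chaining mutual information and tightening generalization bounds, Proc. NeurIPS (2018).
\bibitem{wolff} L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and A. Winter, Incompressible quantum information, arXiv:2611.28361.
\bibitem{brw} A. Ben-Aroya, O. Regev, and R. de Wolf, A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs, Proc. FOCS (2008).
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~9.
\bibitem{lieb} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{virosztek} D. Virosztek, The metric property of the quantum Jensen--Shannon divergence, Adv. Math. \textbf{380}, 107595 (2021).
\bibitem{guo} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
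\end{thebibliography}

\end{document}
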